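# Iterations versus Trajectories in Byzantine Federated Policy Gradient: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated policy gradient (PG), $K$ agents alternate between sampling trajectories and communicating, while an $\alpha$-fraction of them may be Byzantine. The methods of Jordan, Grötschla, Fan and Wattenhofer reach an $\epsilon$-stationary policy with order $\epsilon^{-3}$ or $\epsilon^{-4}$ trajectories per agent, and equally many iterations. We determine how far both numbers can be lowered together under the same assumptions. With $T$ iterations, the optimal exponent of $1/\epsilon$ is $2+2/T$.

As a warm-up, we give a decentralized algorithm that uses $\tilde O((\alpha+d/K)\epsilon^{-2-2/T})$ trajectories per agent for policies with $d$ parameters. Our main result is a lower bound of $\tilde\Omega((\alpha+d^{1-1/T}/K)\epsilon^{-2-2/T})$, for $T$ at most polylogarithmic and $\mathrm{polylog}(1/\epsilon)\le d\le\epsilon^{-2}$. It holds on MDPs of horizon two, even if agents share raw trajectories and have a trusted server. The same construction shows that a dimension-free rate of $O(K^{-1}\epsilon^{-3})$ requires $\tilde\Omega(\epsilon^{-1/2})$ iterations.

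## 1 Introduction

An iteration of federated reinforcement learning is expensive. Every agent has to deploy a policy and collect data, and without a trusted server the agents must then run a fault-tolerant agreement protocol. The number of iterations therefore matters alongside the number of trajectories.

Jordan et al. [11] propose two Byzantine fault-tolerant PG methods. For constant $\alpha$, their stated per-agent sample complexities are $O(K^{-1/2}\epsilon^{-3})$ for the centralized ByzPG and $O(\epsilon^{-4})$ for the decentralized DecByzPG. For $\alpha=0$, both are $O(K^{-1}\epsilon^{-3})$. In all cases, the number of iterations has the same order.

Their analysis assumes that the importance weight between any two policies $\theta,\theta'$ has variance at most $W\|\theta-\theta'\|^2$. They apply this only to consecutive iterates, but it says more. A stationary point always exists within distance $O(1/\epsilon)$, so the first batch of trajectories already carries information about one, at a variance cost of $\epsilon^{-2}$. We show that $T$ iterations reduce this cost to its $T$-th root and no further.

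**Our contributions** are the following.

- As a starting point, we give a decentralized algorithm with exponent $2+2/T$ for all $\alpha<1/3$. For fixed $d$ and $K$, one iteration attains $\tilde O(\epsilon^{-4})$, two attain $\tilde O(\epsilon^{-3})$, and logarithmically many attain $\tilde O(\epsilon^{-2})$.
- As our main contribution, we prove that the exponent is optimal for every $T$. In particular, $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ iterations are necessary and sufficient for the rate $\tilde O(\epsilon^{-2})$ in polylogarithmic dimension.
- The lower bound also identifies the prefactor. With polylogarithmically many iterations, the optimal cost is $\tilde\Theta((\alpha+d/K)\epsilon^{-2})$. It is linear in $\alpha$, although gradient estimates are bounded.
- We show that dimension-free guarantees, such as those of [11], cost $\tilde\Omega(K^{-1}T^{-2}\epsilon^{-4})$ trajectories per agent.

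The algorithm's running time and message length are exponential in $d$. Its role is to show that the lower bound is tight.

Section 2 discusses related work and Section 3 fixes the model. Section 4 presents the algorithm and Section 5 the lower bound.

## 2 Background & Related Work

**Policy gradient.** Consider an MDP with horizon $H$, discount $\gamma$ and rewards in $[0,R]$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a trajectory distribution $p(\tau\mid\theta)$. Write $\mathcal R(\tau)$ for the discounted return and $J(\theta)$ for its mean. Let
$$g(\tau\mid\theta)=\mathcal R(\tau)\nabla\log p(\tau\mid\theta),\qquad \omega(\tau\mid\theta',\theta)=p(\tau\mid\theta)/p(\tau\mid\theta').$$
Both can be computed from $\tau$ and the policy class. For $\tau\sim p(\cdot\mid\theta')$, the variables $\omega\mathcal R$ and $\omega g$ are unbiased for $J(\theta)$ and $\nabla J(\theta)$.

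**Trajectory reuse.** Importance sampling was combined with covering arguments by Peshkin and Shelton [17]. The closest upper bound is due to Montenegro et al. [14]. In our normalization, they obtain a dimension-dependent $\tilde O(\epsilon^{-2})$ rate for one agent when the variance of $\omega$ is bounded. Here the variance grows with distance, and this growth creates the trade-off.

**Lower bounds and adaptivity.** Paczolay et al. [15] prove $\epsilon^{-3}$ and $\epsilon^{-4}$ lower bounds in a black-box model that hides states and actions. They point out that these do not apply directly when trajectories are observed. Cesani et al. [4] prove an $\Omega(\epsilon^{-2})$ bound for suboptimality. Round complexity has been studied for linear MDPs [10], and for stationary points with exact oracles [18]. We know of no earlier trade-off between iterations and observed trajectories for stationary policies.

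**Fault-tolerance.** For convex problems with bounded noise, Alistarh et al. [1] show that the optimal prefactor is $\alpha^2+1/K$. Ganesh et al. [7] obtain this prefactor for global convergence of federated PG. Our lower bound rules it out for stationarity in few iterations.

**Techniques we build on.** The algorithm combines Ekeland's variational principle [6] with median-of-means aggregation [5, 9]. Shrinking a region that contains a stationary point, while slowly raising a slope parameter, follows gradient flow trapping [2, 8, 18]. The hard instance uses a monotone chain in the spirit of Carmon et al. [3], and linear codes as secret-sharing schemes [13]. Concealing rare samples is a standard source of lower bounds linear in $\alpha$, see e.g. [12].

## 3 Setup and Assumptions

### 3.1 Distributed Computing Setup

There are $K$ agents with synchronous all-to-all communication. In the centralized setting there is also a trusted server, which may sample like an agent.

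**Assumption 1 (Byzantine agents).** Let $0\le\alpha<1/3$ and $f=\lfloor\alpha K\rfloor$. In each iteration, an omniscient adversary selects at most $f$ agents and replaces their outgoing messages. It cannot alter local state.

As in [11], the selected set may change between iterations. We allow it to depend on the trajectories of the current iteration, which the model of [11] does not exclude. Only the $\alpha$-term of our lower bound uses this freedom.

**Definition 1 ($T$-iteration algorithm).** In each of $T$ iterations, every agent first chooses a number of trajectories and a behavior policy for each, possibly outside the policy class. It then samples them. Afterwards, the agents communicate for any finite number of rounds.

The algorithm has *cost* $n$ if, whatever it observes, agent $k$ samples at most $N_k$ trajectories in total. Here $N_k$ depends only on the algorithm's random coins, and $\mathbb E N_k\le n$.

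ByzPG and DecByzPG have this form.

### 3.2 Reinforcement Learning Assumptions

All agents face the same unknown MDP and know the policy class.

**Assumption 2 (Log-policy regularity).** For all $s,a,\theta$, we have $\|\nabla\log\pi_\theta(a\mid s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a\mid s)\|\le M$.

**Assumption 3 (Importance weight variance).** For all $\theta,\theta'$ and $\tau\sim p(\cdot\mid\theta')$, we have $\operatorname{Var}[\omega(\tau\mid\theta',\theta)]\le W\|\theta-\theta'\|^2$.

These are Assumptions 2, 3 and 5 of [11]. By Proposition 1 there, $g$ is bounded and $J$ is smooth, so their Assumption 4 on the variance of $g$ follows. Fix $B\ge1$, depending only on $G,M,H,R,\gamma$, such that $0\le\mathcal R\le B$, $\|g\|\le B$, and $\nabla J$ is $B$-Lipschitz.

We prove the lower bound for a weak notion of success.

**Definition 2.** Let $\hat\theta$ be the output of the server or, if there is none, of a uniformly random agent. An algorithm is *$\epsilon$-successful* on a family of MDPs if $\Pr[\|\nabla J(\hat\theta)\|\le2\epsilon]\ge1/4$ for every member and every adversary.

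The solution concepts of [11] require $\mathbb E\|\nabla J\|^2\le\epsilon^2$ at the server or at more than half of the agents. By Markov's inequality, they imply Definition 2. Throughout, $\tilde O$ and $\tilde\Omega$ hide powers of $\log(1/\epsilon)$.

## 4 Byzantine-Tolerant Federated PG in Few Iterations

### 4.1 Method

The algorithm maintains a shrinking ball that contains a stationary point. Set
$$\eta=\frac{\epsilon}{2T},\qquad r_t=(B/\eta)^{(T+1-t)/T}\quad(1\le t\le T+1).$$
Let $\mathcal N_t$ be an $\eta/(8B)$-net of the ball of radius $r_t$ around $\theta_{t-1}$, chosen by a fixed rule. It can be taken to have at most $\mathsf N=(17B^2/\eta^2)^d$ points. Put
$$S=\left\lceil1728(1+W)(B/\eta)^{2+2/T}\right\rceil,\qquad \Gamma=\max\left\{3f,\ \left\lceil72\ln(4B^2T\mathsf N/\epsilon^2)\right\rceil\right\}.$$

In each iteration we form at least $\Gamma$ groups of at least $S$ trajectories.

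- If $\Gamma\le K$, we use $\Gamma$ disjoint teams of $\lfloor K/\Gamma\rfloor$ agents. Each team samples one group, in equal shares.
- If $\Gamma>K$, each agent samples $\lceil\Gamma/K\rceil$ groups.

In both cases an agent samples at most $2S\Gamma/K+1$ trajectories, and any $f$ agents contribute to at most a third of the groups.

**Algorithm 1.** Start from a common $\theta_0$. For $t=1,\dots,T$:

1. Sample all groups from $p(\cdot\mid\theta_{t-1})$.
2. For each $\theta\in\mathcal N_t$, each agent computes its contributions to the group means of $\omega(\tau\mid\theta_{t-1},\theta)\mathcal R(\tau)$. If $t=T$, it uses $g(\tau\mid\theta)$ in place of $\mathcal R(\tau)$.
3. The agents agree on the list of all contributions. Malformed entries are replaced by zero.
4. For each $\theta$, let $\hat\mu_t(\theta)$ be the group mean around which the smallest ball contains more than half of the group means.
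5. If $t<T$, let $\theta_t$ maximize $\hat\mu_t(\theta)-t\eta\|\theta-\theta_{t-1}\|$ over $\mathcal N_t$. If $t=T$, let $\theta_T$ minimize $\|\hat\mu_T(\theta)\|$. Break all ties by a fixed rule.
6. Every agent broadcasts $\theta_t$ and adopts the majority value.

Step 3 uses interactive consistency [16]. For $K>3f$, this protocol takes $f+1$ rounds and gives all honest agents the same list, in which each honest agent's entry is its input. Step 6 ensures that currently Byzantine agents also store the correct $\theta_t$. No raw trajectories are sent.

### 4.2 Convergence Analysis and Sample Complexity

**Theorem 1.** Let Assumptions 1–3 hold, $0<\epsilon\le1/2$ and $T\ge1$. In Algorithm 1, all agents output the same $\theta_T$, and $\mathbb E\|\nabla J(\theta_T)\|^2\le\epsilon^2$. The cost is
$$T+O\!\left(T^3\Big(\alpha+\frac{d\log(T/\epsilon)}{K}\Big)\epsilon^{-2-2/T}\right),$$
where the constant depends only on $B$ and $W$.

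**Corollary 1.** For small $\epsilon$ and $T=\lceil\log(1/\epsilon)/\log\log(1/\epsilon)\rceil$, the cost is $\tilde O(1+(\alpha+d/K)\epsilon^{-2})$.

The proof of the theorem is in Appendix A. The corollary follows because $\epsilon^{-2/T}\le\log^2(1/\epsilon)$. The additive $T$ comes from rounding batch sizes, and we ignore it when comparing bounds.

## 5 A Lower Bound for Byzantine-Tolerant Federated PG

### 5.1 Construction

The parameter vector has $T+1$ registers, each with a secret. At a stationary point, every register must display its secret. The policy turns whatever register $t$ displays into keys. Correct keys open boxes, and each box reveals one symbol of the next secret. An algorithm thus learns one secret per iteration unless it guesses many keys. Assumption 3 limits the number of possible keys, and hence the cost of guessing.

There are two difficulties. First, $J$ is bounded on $\mathbb R^d$, so approximate minima and saddles must be hidden along with maxima. A sign $\sigma$ takes care of this. Second, one correct guess must not help with other boxes. We therefore derive the keys from a code.

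**Parameters.** Let $A=2\cdot10^5$ and $\lambda=C_0\ln(1/\epsilon)$, where $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$. Let $b$ be an integer with
$$\lambda^6\le b\le\min\left\{\frac d{T+1},\ \frac1{A^2\epsilon^2(T+1)^2}\right\}.\tag{1}$$
For the lower bound, define the radii by
$$r_1=\frac1{A\epsilon(T+1)},\qquad \rho=(r_1/\sqrt b)^{1/T},\qquad r_{t+1}=r_t/\rho .$$
Thus $r_1\ge\dots\ge r_{T+1}=\sqrt b$. Put $h_t=A\epsilon r_{t+1}$ for $0\le t\le T$, so that $\sum_th_t\le1$. For $1\le t\le T$, let $m_t$ be the largest power of two with
$$h_tm_t\le(r_t/\lambda)^2.\tag{2}$$
Then $\lambda^4/2\le m_t\le\epsilon^{-3}$. Finally, set $\kappa=\lfloor b/(2\lambda^2)\rfloor$ and $\ell=\lfloor b/\lambda^4\rfloor$. Secrets are elements of $\mathcal Z=\mathbb F_2^\kappa$.

**Lemma 1.** For each $t\in[T]$ there are linear maps $u_{t,i}:\mathcal Z\to\mathbb F_2^8$ (*phases*) and $a_{t,i}:\mathcal Z\to\mathbb F_2^{\log_2m_t}$ (*keys*), $i\in[b]$, such that:

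(a) two distinct secrets agree in at most $b/30$ phases and at most $b/\lambda^2$ keys;

(b) for a uniform secret, any $2\ell$ of these $2b$ symbols are independent and uniform.

Fix such maps, set $u_{T+1,i}=u_{T,i}$, and identify phases with $0,\dots,255$.

**Registers.** Write $\theta=(x_1,\dots,x_{T+1})$ with $x_t\in\mathbb R^b$. Any further coordinates are unused. Let
$$y_{t,i}(u)=\frac{\sqrt b\,x_{t,i}}{r_t}-\frac{2\pi u}{256}.$$
Fix smooth nondecreasing functions $\zeta,\chi:\mathbb R\to[0,1]$. The function $\zeta$ is $0$ up to $\cos(\pi/256)$ and $1$ from $\cos(\pi/512)$ on. The function $\chi$ is $0$ up to $0.4$ and $1$ from $0.45$ on. For $z\in\mathcal Z$ and $\sigma=\pm1$, define
$$P^\sigma_{t,z}=\frac1b\sum_{i=1}^b\zeta\big(\sigma\cos y_{t,i}(u_{t,i}(z))\big),\qquad Q^\sigma_{t,z}=m_t^{\chi(P^\sigma_{t,z})}-1,$$
the latter for $t\le T$. Register $t$ *displays* $z$ if $P^\sigma_{t,z}\ge0.45$ for some $\sigma$.

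For fixed $\theta,t,i,\sigma$, at most one phase $u$ has $\zeta(\sigma\cos y_{t,i}(u))>0$. By Lemma 1(a), the values $P^\sigma_{t,z}$ of three distinct secrets therefore sum to at most $1+3/30<1.2$. Hence
$$\text{for each }\theta,t,\sigma,\text{ at most two secrets have }P^\sigma_{t,z}\ge0.4.\tag{3}$$
For all other secrets, $Q^\sigma_{t,z}$ vanishes near $\theta$. In particular, a register displays at most four secrets.

**The MDP.** An instance is given by $z_1,\dots,z_{T+1}\in\mathcal Z$, and has $H=2$ and $\gamma=1/2$. The initial state is the *box* $(t,i)$ with probability $h_t/b$, for $0\le t\le T$ and $i\in[b]$. The remaining mass is on a dummy state whose only action leads to a state $\bot$.

- Box $(0,i)$ has one action, which leads to $(1,i,u_{1,i}(z_1),+1)$.
- For $t\ge1$, box $(t,i)$ has an action $(\sigma,a)$ for each sign $\sigma$ and each of the $m_t$ keys $a$, and an action *pass*. If $a=a_{t,i}(z_t)$, the action $(\sigma,a)$ *opens* the box and leads to $(t+1,i,u_{t+1,i}(z_{t+1}),\sigma)$. All other actions lead to $\bot$.
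- The first step has no reward. In the second step, the actions are $0$ and $1$, with rewards $0$ and $2$. The return thus equals the second action.

**The policy.** In box $(t,i)$ with $t\ge1$, let
$$\pi_\theta(\sigma,a\mid t,i)=\frac1{12m_t}\Big(1+\sum_{z:\,a_{t,i}(z)=a}Q^\sigma_{t,z}\Big).$$
By (3), these probabilities sum to at most $1/2$. The rest goes to *pass*. In the second step, $\pi_\theta(1\mid\bot)=1/2$ and
$$\pi_\theta(1\mid t,i,u,\sigma)=\tfrac12+\tfrac18\big(2\sigma+\cos y_{t,i}(u)\big).$$

Only the transitions depend on the secrets. To obtain a common action set for all states, split actions into equally likely copies. This changes neither scores nor importance weights.

### 5.2 Analysis and Sample Complexity

**Theorem 2.** There are absolute constants $c,W>0$ such that the following holds for $0<\epsilon\le1/2$, $T\ge1$ and $b$ as in (1). The MDPs above satisfy Assumptions 2 and 3 with $G=1$, $M=2$ and this $W$. For every $K\ge1$ and $\alpha<1/3$, each $T$-iteration algorithm that is $\epsilon$-successful on them has cost
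$$n\ \ge\ \frac c{\lambda^6}\Big(\frac\alpha T+\frac bK\Big)\,b^{-1/T}\,\epsilon^{-2-2/T}.$$
This holds with a trusted server and unrestricted messages, and even if the adversary corrupts at most $f$ agents over the whole run.

**Corollary 2.** For small $\epsilon$, the following bounds hold in the worst case over instances with $d$ parameters.

(a) If $T\le\mathrm{polylog}(1/\epsilon)$ and $(T+1)\lceil\lambda^6\rceil\le d\le\epsilon^{-2}$, then
$$n=\tilde\Omega\Big(\Big(\alpha+\frac{d^{1-1/T}}K\Big)\epsilon^{-2-2/T}\Big).$$

(b) If $d\ge\epsilon^{-2}$ and $T\le1/(4A\lambda^3\epsilon)$, then $n=\tilde\Omega(K^{-1}T^{-2}\epsilon^{-4})$, even for $\alpha=0$.

Part (a) matches Theorem 1 up to logarithmic factors whenever $d=\tilde O(1+\alpha K)$. It also matches for all $d$ in its range once $T\ge\log(1/\epsilon)/\log\log(1/\epsilon)$. Since $\epsilon^{-2/T}$ is polylogarithmic only when $T$ has at least this order, the iteration count of Corollary 1 is optimal. For constant $\alpha$, adding agents never lowers the exponent.

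Part (b) shows that the dependence on $d$ in Theorem 1 is unavoidable. It also shows that the dimension-free, fault-free rate $O(K^{-1}\epsilon^{-3})$ of [11] needs $\tilde\Omega(\epsilon^{-1/2})$ iterations.

The full proofs are in Appendix B. Here we give two key steps. The first shows that every stationary point reveals the secrets.

**Lemma 2.** If $\|\nabla J(\theta)\|\le2\epsilon$, then register $t$ displays $z_t$ for all $t\le T+1$.

*Proof.* Write $y_{t,i}=y_{t,i}(u_{t,i}(z_t))$ and $\psi_{t,i}=\cos y_{t,i}$. Let $o^\sigma_{t,i}=\pi_\theta(\sigma,a_{t,i}(z_t)\mid t,i)$ for $t\ge1$, and let $o^+_{0,i}=1$, $o^-_{0,i}=0$. Then
$$J(\theta)=\frac12+\sum_{t=0}^T\frac{h_t}{8b}\sum_{i,\sigma}o^\sigma_{t,i}\,(2\sigma+\psi_{t+1,i}).$$
Suppose that $t$ is the first register that does not display its secret. Write $\psi'_j=\partial\psi_{t,j}/\partial x_{t,j}=-(\sqrt b/r_t)\sin y_{t,j}$. We have $\nabla_{x_t}J=V_1+V_2+V_3$, where
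$$\begin{aligned}
(V_1)_j&=\frac{h_{t-1}}{8b}\,(o^+_{t-1,j}+o^-_{t-1,j})\,\psi'_j,\\
V_2&=\frac{h_t}{96bm_t}\sum_{i,\sigma}(2\sigma+\psi_{t+1,i})\nabla Q^\sigma_{t,z_t},\\
V_3&=\frac{h_t}{96bm_t}\sum_{\sigma}\sum_{z\ne z_t}\ \sum_{i:\,a_{t,i}(z)=a_{t,i}(z_t)}(2\sigma+\psi_{t+1,i})\nabla Q^\sigma_{t,z}.
\end{aligned}$$
For $t=T+1$, we set $V_2=V_3=0$.

*The term $V_1$ is large.* Either $t=1$ or register $t-1$ displays $z_{t-1}$. In both cases $o^+_{t-1,j}+o^-_{t-1,j}\ge1/12$ for all $j$. Since $P^+_{t,z_t}+P^-_{t,z_t}<0.9$, more than $b/10$ indices satisfy $|\psi_{t,j}|<\cos(\pi/512)$. For these indices, $|\sin y_{t,j}|>1/200$. Using $h_{t-1}=A\epsilon r_t$, we get
$$\|V_1\|\ge\frac{A\epsilon}{96\cdot200\cdot\sqrt{10}}>3.2\,\epsilon.$$

*The term $V_2$ cannot cancel it.* The $j$-th entry of $\nabla Q^\sigma_{t,z_t}$ is a nonnegative multiple of $\sigma\psi'_j$, and $\sigma(2\sigma+\psi_{t+1,i})\ge1$. So $(V_1)_j$ and $(V_2)_j$ are both nonnegative multiples of $\psi'_j$. Hence $\|V_1+V_2\|\ge\|V_1\|$.

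*The term $V_3$ is small.* Each entry of $\nabla P^\sigma_{t,z}$ has size at most $C/(\sqrt b\,r_t)$, and $\ln m_t\le\lambda$. Thus $\|\nabla Q^\sigma_{t,z}\|\le C\lambda m_t/r_t$. By (3), at most four pairs $(\sigma,z)$ contribute. By Lemma 1(a), each does so for at most $b/\lambda^2$ indices $i$. Therefore
$$\|V_3\|\le\frac{Ch_t}{\lambda r_t}\le\frac{CA\epsilon}{\lambda}\le\epsilon.$$
Altogether, $\|\nabla J(\theta)\|>2\epsilon$. ∎

The second step shows how Byzantine agents conceal correct guesses. Let
$$q=\max_{1\le t\le T}h_t/m_t.$$

**Lemma 3.** A $T$-iteration algorithm of cost $n\le\alpha/(20Tq)$ is not $\epsilon$-successful.

*Proof.* Draw the secrets independently and uniformly. Consider an *ideal run*, in which nobody lies and, in iteration $j$, every box $(t,i)$ with $t\ge j$ leads to $\bot$ whatever the action.

The first $j$ iterations of this run involve only $z_1,\dots,z_j$. So the initial states and first actions of iteration $j$ are independent of $(z_j,\dots,z_{T+1})$, and the outputs are independent of $z_{T+1}$.

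Call a trajectory of iteration $j$ *lucky* if it starts in a box $(t,i)$ with $t\ge j$ and plays the key $a_{t,i}(z_t)$. Keys are uniform, so the expected number of lucky trajectories of any one agent is at most
$$n\sum_{t\ge1}h_t/m_t\le nTq\le\alpha/20.$$
Call an agent lucky if it has a lucky trajectory. Since $f+1>\alpha K$, more than $f$ agents are lucky with probability at most $1/20$. The server is lucky with probability at most $1/20$, and so is the random agent of Definition 2.

In the real run, the adversary corrupts an agent from the iteration of its first lucky trajectory onward, and sends that agent's ideal messages. To compute them, it replaces the second state of the lucky trajectories by $\bot$, resamples their second action, and simulates the agent from then on. If it would need more than $f$ agents, it stops lying.

This couples the two runs. Suppose that at most $f$ agents are lucky and the server is not. By induction over rounds, all messages then coincide in the two runs, and every agent that is not lucky produces its ideal output.

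By Lemma 2 and (3), an ideal output is $2\epsilon$-stationary with probability at most $4\cdot2^{-\kappa}\le1/20$. The success probability, averaged over instances, is thus at most $1/5$. ∎

**Remark (quadratic growth is the threshold).** Suppose that Assumption 3 is weakened to $\operatorname{Var}[\omega]\le W(\Delta^2+\Delta^\nu)$, where $\Delta=\|\theta-\theta'\|$ and $\nu>2$ is fixed. Then polylogarithmically many iterations require $\tilde\Omega((\alpha+1/K)\epsilon^{-\nu})$ trajectories, already in polylogarithmic dimension (Appendix B.1). So the exponent in the assumption of [11] is the largest for which Corollary 1 holds.

## 6 Conclusion

Under the assumptions of [11], the optimal sample exponent with $T$ iterations is $2+2/T$, with or without a trusted server. With polylogarithmically many iterations, the prefactor is $\alpha+d/K$. Dimension-free guarantees at the rate $\epsilon^{-3}$ need polynomially many iterations.

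Three questions remain. For small $T$ and $d\gg1+\alpha K$, our bounds differ by up to $d^{1/T}$. We do not know whether Corollary 2(b) is tight. We also do not know how much of the trade-off is attainable in time polynomial in $d$.

# Appendix

## A Proofs for Section 4

### A.1 Main Result

*Proof of Theorem 1.* We have $S=O(T^2\epsilon^{-2-2/T})$ and $\Gamma=O(f+d\log(T/\epsilon))$. The cost $T(2S\Gamma/K+1)$ is therefore as claimed.

Work on the event of Lemma 4 below. We show by induction that, for $1\le t\le T$,
$$J(\theta)\le J(\theta_{t-1})+(t-1)\eta\|\theta-\theta_{t-1}\|+\eta r_t\qquad\text{for all }\theta\in\mathbb R^d.\tag{4}$$
For $t=1$, this holds because $\eta r_1=B$.

Assume (4), and let $\Phi_t(\theta)=J(\theta)-t\eta\|\theta-\theta_{t-1}\|$. Outside the ball of radius $r_t$ around $\theta_{t-1}$, (4) gives $\Phi_t(\theta)<\Phi_t(\theta_{t-1})$. So $\Phi_t$ attains its global maximum at some $\theta_t^*$ in this ball.

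Let $t<T$. The function $\Phi_t$ is $2B$-Lipschitz, so restricting it to the net loses at most $\eta/4$. Estimation errors lose at most $\eta r_{t+1}/2$. Since $r_{t+1}\ge1$, we get $\Phi_t(\theta)\le\Phi_t(\theta_t)+\eta r_{t+1}$ for all $\theta$. Equivalently,
$$J(\theta)\le J(\theta_t)+t\eta\big(\|\theta-\theta_{t-1}\|-\|\theta_t-\theta_{t-1}\|\big)+\eta r_{t+1}.$$
The triangle inequality gives (4) for $t+1$.

For $t=T$, maximality gives $J(\theta_T^*+v)-J(\theta_T^*)\le T\eta\|v\|$ for all $v$. Hence $\|\nabla J(\theta_T^*)\|\le\epsilon/2$, and some net point has gradient norm at most $\epsilon/2+\eta/8$. All gradient estimates have error at most $\eta/4$, so
$$\|\nabla J(\theta_T)\|\le\epsilon/2+\eta/8+\eta/2\le13\epsilon/16.$$
Off the event of Lemma 4 we use $\|\nabla J\|\le B$. Thus $\mathbb E\|\nabla J(\theta_T)\|^2\le(13/16)^2\epsilon^2+\epsilon^2/4<\epsilon^2$. ∎

### A.2 Technical Lemmas

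Let $\mu_t=J$ for $t<T$, and $\mu_T=\nabla J$.

**Lemma 4.** With probability at least $1-\epsilon^2/(4B^2)$, we have $\|\hat\mu_t(\theta)-\mu_t(\theta)\|\le\eta r_{t+1}/4$ for all $t\le T$ and $\theta\in\mathcal N_t$.

*Proof.* Condition on the first $t-1$ iterations, fix $\theta\in\mathcal N_t$, and put $s=\eta r_{t+1}/12$. One trajectory gives an unbiased estimate with second moment at most $(1+W)B^2r_t^2$. By Chebyshev's inequality and the choice of $S$, the true mean of a group's samples is farther than $s$ from $\mu_t(\theta)$ with probability at most $1/12$.

These means are independent. By Hoeffding's inequality, fewer than a sixth of them are that far, except with probability $e^{-\Gamma/72}$. Whichever agents the adversary selects, it changes at most a third of the groups. So more than half of the reported means lie within $s$ of $\mu_t(\theta)$.

The ball selected in Step 4 then has radius at most $2s$ and contains one of these means. Its center is within $3s$ of $\mu_t(\theta)$. A union bound over at most $T\mathsf N$ pairs $(t,\theta)$ completes the proof. ∎

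## B Proofs for Section 5

### B.1 Main Result

*Proof of Theorem 2.* Lemma 5 below verifies the assumptions. By Lemmas 3 and 6, an $\epsilon$-successful algorithm has
$$n>\frac1q\max\left\{\frac\alpha{20T},\ \frac\ell{240K}\right\}.\tag{5}$$
Maximality of $m_t$ in (2) gives
$$q\le\max_t\frac{2\lambda^2h_t^2}{r_t^2}=\frac{2A^2\lambda^2\epsilon^2}{\rho^2}.$$
Moreover,
$$\rho^2=(A(T+1))^{-2/T}(\epsilon^2b)^{-1/T}\ge(2A)^{-2}(\epsilon^2b)^{-1/T}.$$
Substituting these bounds and $\ell\ge b/(2\lambda^4)$ into (5) proves the theorem. ∎

*Proof of Corollary 2.* For (a), the choice $b=\lceil\lambda^6\rceil$ gives the $\alpha$-term. The largest $b$ allowed by (1) is $\tilde\Omega(d)$ and gives the other term. For (b), take $b=\lfloor(A\epsilon(T+1))^{-2}\rfloor$. It satisfies (1), and $(\epsilon^2b)^{-1/T}\ge1$. ∎

*Proof of the Remark.* The only properties of the radii used in the lemmas are $1/\epsilon\ge r_1\ge\dots\ge r_{T+1}\ge\sqrt b$ and $\sum_th_t\le1$. Take $b=\lceil\lambda^6\rceil$, set all radii equal to $r_1$, and replace the exponent $2$ in (2) by $\nu$. Now $m_t\le\epsilon^{-\nu-1}$, so $\log_2m_t\le\lambda$ still holds if $C_0$ may depend on $\nu$.

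In the proof of Lemma 5, $\sum_t\Delta_t^2$ becomes $\sum_t\Delta_t^\nu\le\Delta^\nu$, which gives the weakened assumption. The other lemmas are unchanged. Hence (5) holds with $q\le2A^2\lambda^\nu\epsilon^2r_1^{2-\nu}=\tilde O(\epsilon^\nu)$. ∎

### B.2 Technical Lemmas

*Proof of Lemma 1.* Choose all maps independently and uniformly. For a fixed $z\ne0$, the symbols are independent and uniform. We use the bound $\Pr[\mathrm{Bin}(b,p)\ge x]\le(ebp/x)^x$ for $x\ge bp$.

At least $b/30$ phases of $z$ vanish with probability at most $(30e/256)^{b/30}$. At least $b/\lambda^2$ keys vanish with probability at most $(e\lambda^2/m_t)^{b/\lambda^2}$. Both bounds are at most $2^{-b/\lambda^2}\le2^{-2\kappa}$. By linearity and a union bound over $z$, (a) fails with probability at most $2^{1-\kappa}$.

Each symbol has at most $\lambda$ bits. So $2\ell$ symbols consist of at most $2\ell\lambda$ random linear forms, which are linearly dependent with probability at most $2^{2\ell\lambda-\kappa}$. There are at most $(2b)^{2\ell}\le2^{2\ell\lambda}$ choices of symbols. Linearly independent forms of a uniform secret are independent and uniform. Thus (b) fails with probability at most $2^{4\ell\lambda-\kappa}\le2^{-\kappa/2}$.

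The two failure probabilities sum to less than one. ∎

**Lemma 5.** Every instance satisfies Assumptions 2 and 3 with $G=1$, $M=2$ and an absolute constant $W$.

*Proof.* Second-step probabilities lie in $[1/8,7/8]$. Since $r_t\ge\sqrt b$, their gradients and Hessians have norm at most $1/8$. This gives Assumption 2 at these states.

For the first step, $\|\nabla P^\sigma_{t,z}\|\le C/r_t$. The Hessian of $P^\sigma_{t,z}$ is diagonal and has norm at most $C/r_t^2$. Therefore
$$\|\nabla Q^\sigma_{t,z}\|\le\frac{C\lambda}{r_t}(1+Q^\sigma_{t,z}),\qquad \|\nabla^2Q^\sigma_{t,z}\|\le\frac{C\lambda^2}{r_t^2}(1+Q^\sigma_{t,z}).$$
By (3), at most two of these terms contribute locally to an action $(\sigma,a)$. So its probability satisfies $\|\nabla\pi_\theta\|\le C\lambda\pi_\theta/r_t$ and $\|\nabla^2\pi_\theta\|\le C\lambda^2\pi_\theta/r_t^2$. Summing over actions gives the same bounds for *pass*, whose probability is at least $1/2$. In box $(t,i)$ we thus have
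$$\|\nabla\log\pi_\theta\|\le C\lambda/r_t,\qquad\|\nabla^2\log\pi_\theta\|\le C\lambda^2/r_t^2.\tag{6}$$
Both are at most $1$, because $r_t\ge\lambda^3$.

Now let $\Delta=\|\theta-\theta'\|$ and $\Delta_t=\|x_t-x'_t\|$. The weight $\omega$ is a product of two policy ratios. If $\Delta\le1$, then $|\log\omega|\le2\Delta$. Hence $|\omega-1|\le7\Delta$ and $\operatorname{Var}[\omega]\le49\Delta^2$.

Let $\Delta>1$. The second-step ratio is at most $7$. For the first-step ratio in box $(t,i)$, there are two cases.

- If $\Delta_t\le r_t/(C\lambda)$, the ratio is at most $e$ by (6).
- Otherwise it is at most $12m_t$, and (2) gives $h_tm_t\le C^2\Delta_t^2$.

The boxes of level $t$ have total probability $h_t$. Therefore
$$\mathbb E_{\theta'}[\omega^2]=\mathbb E_\theta[\omega]\le7\Big(e+12C^2\sum_t\Delta_t^2\Big)\le7(e+12C^2)\Delta^2.\qquad∎$$

**Lemma 6.** A $T$-iteration algorithm of cost $n\le\ell/(240Kq)$ is not $\epsilon$-successful, even if no agent is corrupted.

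*Proof.* Draw the secrets independently and uniformly. The total budget $N=\sum_kN_k$, including the server, has mean at most $2Kn$. With probability at least $19/20$, it is at most $\ell/(6q)$. Fix coins for which this holds.

Number the trajectories in order of sampling. Draw the initial states and the randomness for action selection of all $N$ slots in advance. The number $U_t$ of slots that start at level $t$ has distribution $\mathrm{Bin}(N,h_t)$.

Let $Z_t$ be the number of distinct boxes of level $t$ opened in iterations $1,\dots,t$, and let $Z_0=0$. We claim that
$$\Pr[Z_{t-1}<\ell\le Z_t]\le2^{-\ell}\qquad(1\le t\le T).\tag{7}$$

To prove this, fix all randomness except $z_t$. The run is then a deterministic procedure that accesses $z_t$ in two ways.

- A *test* asks whether $a=a_{t,i}(z_t)$. It occurs when key $a$ is played in box $(t,i)$.
- A *read* returns $u_{t,i}(z_t)$. It occurs when box $(t-1,i)$ is opened. Boxes of level $0$ always open.

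The first actions of an iteration do not depend on that iteration's transitions. We may therefore place the tests of iteration $t$ before its reads, and stop after these tests. Omit repeated reads and tests at boxes that have already been opened. At most $U_t$ tests remain. On the event in (7), the $\ell$-th successful test occurs after fewer than $\ell$ reads.

Fix the positions of the first $\ell$ successes in the sequence of tests. There are at most $\binom{U_t}{\ell}$ choices. Given these positions, the run up to the $\ell$-th success is determined by the answers to the reads. The possible answer sequences thus form a prefix-free set over an alphabet of size $256$.

A sequence of length $j<\ell$ prescribes the values of $j$ distinct phases and $\ell$ distinct keys. By Lemma 1(b), it occurs with probability at most $256^{-j}m_t^{-\ell}$. By Kraft's inequality, these probabilities sum to at most $m_t^{-\ell}$. Averaging over the fixed randomness gives
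$$\Pr[Z_{t-1}<\ell\le Z_t]\le\mathbb E\binom{U_t}{\ell}m_t^{-\ell}=\binom N\ell\Big(\frac{h_t}{m_t}\Big)^\ell\le\Big(\frac{eNq}{\ell}\Big)^\ell\le2^{-\ell}.$$
This proves (7).

Since $T\le1/\epsilon$ and $\ell\ge\lambda^2-1$, we obtain $\Pr[Z_T\ge\ell]\le T2^{-\ell}\le1/20$.

Finally, the run accesses $z_{T+1}$ only through $Z_T$ distinct reads. Fix all other randomness and the answers to these reads. This determines the output. If $Z_T<\ell$, then $z_{T+1}$ remains uniform on an affine subspace with at least $2^{\kappa-8\ell}$ elements. By Lemma 2 and (3), the output is then $2\epsilon$-stationary with probability at most $4\cdot2^{8\ell-\kappa}\le1/20$.

The success probability, averaged over instances, is at most $3/20<1/4$. ∎
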